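\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MSFE}{\mathrm{MSFE}}
\newcommand{\SSE}{\mathrm{SSE}}
\newcommand{\df}{\mathrm{df}}

\begin{document}

\begin{center}
{\Large\bf The one-step forecast error of penalised regression\\[1mm] with lagged responses and time-dependent predictors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract: A time series regression is fitted in order to forecast the next value of the same series. High-dimensional theory mostly bounds the error in the sample or on an independent copy of the series. We bound the error of the forecast itself, in correctly specified linear models with i.i.d.\ sub-Gaussian innovations. For stationary exogenous predictors and any fixed convex penalty, the mean squared forecast error, truncated at the noise variance, is controlled by the in-sample error, the degrees of freedom and one $\beta$-mixing coefficient. No eigenvalue or stability condition is needed. We then allow the regressors to depend linearly on past innovations. For REGARMA models with bounded predictors and for Gaussian vector autoregressions, both with geometrically decaying dependence, the constrained lasso on $d$ regressors forecasts at the rate $\sqrt{\log d/n}$ up to logarithms. When the usual $l_1$ estimation bound for $s$-sparse models holds, the truncated error of the lasso is $s\log d/n$ up to logarithms, where H\"older's inequality gives $s^2\log d/n$. The dependence on mixing is sharp. For polynomially many bounded exogenous predictors with mixing coefficients $k^{-a}$, the worst-case rate of the constrained lasso is $n^{-a/(2a+2)}$ up to logarithms. For $m$-dependent ones, its forecasts can become inconsistent at $m\approx\sqrt n$, although its in-sample and independent-copy errors still vanish.

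\medskip
\noindent Keywords: time series, high dimensional models, lasso, same-realization prediction, mixing

\section{Introduction}

This paper studies the accuracy of a forecast made from a penalised time series regression. For independent data, the lasso \cite{tib} predicts consistently with $r\gg n$ bounded predictors, whatever their correlations \cite{gr,chat}. For time-dependent data, \cite{wlt} applied the lasso to regression with autoregressive errors. Haselimashhadi and Vinciotti \cite{hv} added lagged responses and arrived at the REGARMA model
\begin{equation}\label{regarma}
y_t=x_t'\beta+\sum_{j=1}^p\phi_jy_{t-j}+\epsilon_t,\qquad
\epsilon_t=\sum_{i=1}^q\theta_i\epsilon_{t-i}+e_t .
\end{equation}
They aimed to carry the result of \cite{chat} over to this model. Their Theorem 5 states an in-sample bound of order $\sqrt{\log r/n}$. Their Remark 2 states the same rate out of sample for bounded, stationary and ergodic regressors. This second step rests on a bound for the moment generating function of a sum of $n$ dependent terms. The exponent in that bound is proportional to $n^2$, and the stated rate needs one proportional to $n$.

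A better concentration inequality would still leave the forecasting problem open. It would control the error at regressors that are \emph{independent} of the estimate. The regressors at time $n+1$ are not independent of it. They contain the latest responses, and they are correlated with the latest predictors. Ing and Wei \cite{iw} call this same-realization prediction, and they analyse it for least squares autoregressions of order below $\sqrt n$.

Later work on the lasso for time series \cite{bm,kc,wong,asw} bounds the estimation error and the in-sample error under restricted eigenvalue or compatibility conditions. A forecast bound then follows from H\"older's inequality, but it has order $s^2\log r/n$ for $s$ non-zero coefficients. It says nothing when $s>\sqrt n$, or when the predictors are too correlated for the coefficients to be estimated. For least squares, \cite{bg} bound the error averaged over the next $h$ observations, with a remainder $r\log n/h$ that is not small at $h=1$. The bounds of \cite{mr} allow a dependent test point but need uniform stability \cite{be}, which the lasso lacks \cite{xcm}. The stability results of \cite{kpr} for convex least squares concern fixed or i.i.d.\ designs. To our knowledge, no published result shows that the lasso's one-step forecast is consistent for dependent regressors in the setting of \cite{hv}, that is, with $r\gg n$ and only an $l_1$ bound on the coefficients.

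We prove such a result, and we determine up to logarithms how much dependence it tolerates. The main step shows that the noise in the response makes every convex penalised fit insensitive to the deletion of a typical block of observations. Once a block is deleted, the two remaining segments can be exchanged, which moves the end of the sample into its interior. This exchange is a form of the blocking method \cite{yu}, and it was used for conformal prediction by Barber and Pananjady \cite{bp}. The block deletion inequality, its extension to lagged responses and the matching lower bound are the new ingredients.

Section \ref{sec:model} defines the estimators and the forecast error. Section \ref{sec:theory} gives the upper and lower bounds. Section \ref{sec:alg} comments on implementation, and Section \ref{sec:conc} concludes. The proofs are collected in the Appendix.

\section{Penalised estimation and forecasting}\label{sec:model}

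We work with the linear model
\[
y_t=H_t'\Theta^\circ+e_t,\qquad H_t\in\mathbb R^d .
\]
Model \eqref{regarma} takes this form in two ways. The theory in \cite{hv} uses
\begin{equation}\label{H1}
H_t=(x_t',\,y_{t-1},\dots,y_{t-p},\,\epsilon_{t-1},\dots,\epsilon_{t-q})',
\end{equation}
which contains unobserved errors. Applying $1-\sum_i\theta_iL^i$ to both sides of \eqref{regarma}, as in \cite{durbin}, gives a model with the observed regressors
\begin{equation}\label{H2}
H_t=(x_t',\dots,x_{t-q}',\,y_{t-1},\dots,y_{t-p-q})'.
\end{equation}
In that case $d=(q+1)r+p+q$ and $\|\Theta^\circ\|_1\le(1+\|\theta\|_1)(1+\|\phi\|_1+\|\beta\|_1)$. Our results apply to both choices.

Given $n\ge4$ rows $(H_t,y_t)$, the estimator $\hat\Theta$ is any measurable minimiser of
\begin{equation}\label{Q}
Q_n(\Theta)=\frac12\sum_{t=1}^n(y_t-H_t'\Theta)^2+P(\Theta).
\end{equation}
The penalty $P$ is a non-random, closed, proper convex function for which the minimum is attained whatever the data. The \emph{lasso} has $P(\Theta)=n\lambda\|\Theta\|_1$. The \emph{constrained lasso} has $P=0$ on $\{\|\Theta\|_1\le K\}$ and $P=\infty$ elsewhere. The model and the penalty may change with $n$.

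The forecast of $y_{n+1}$ is $H_{n+1}'\hat\Theta$. We define the mean squared forecast error and its truncated version by
\[
\Delta=H_{n+1}'(\hat\Theta-\Theta^\circ),\qquad
\MSFE=\E\Delta^2,\qquad \MSFE_\sigma=\E(\Delta^2\wedge\sigma^2),
\]
where $\sigma^2=\E e_t^2$. Under assumption (a) below, $\E(y_{n+1}-H_{n+1}'\hat\Theta)^2=\sigma^2+\MSFE$. Truncation does not affect rates of convergence in probability, since $\Pr(|\Delta|\ge\tau)\le\MSFE_\sigma/\tau^2$ for $0<\tau\le\sigma$.

\subsection{Matrix representation of the model}

Put $N=n+1$. Let $H$ be the $N\times d$ matrix with rows $H_t'$, and let $e=(e_1,\dots,e_N)'$. Let $\hat\Theta_+$ minimise \eqref{Q} with the sum extended to $N$ and the same $P$. The vector of in-sample errors $u=H(\hat\Theta_+-\Theta^\circ)$ is the same for all minimisers. The in-sample risk and the degrees of freedom \cite{efron} are
\[
\SSE=\E\|u\|^2,\qquad \df=\sigma^{-2}\,\E\ip ue .
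\]

\section{Theoretical properties of the forecasts}\label{sec:theory}

\subsection{Assumptions}

\begin{enumerate}[label=(\alph*)]
\item The $e_t$ are i.i.d.\ with mean zero and variance $\sigma^2>0$, and $e_t/\sigma$ is sub-Gaussian. Each $e_t$ is independent of $\{H_s,e_{s-1}:s\le t\}$.
\item The regressors can be written as
\[
H_t=X_t+\sum_{k=1}^{\ell}A_ke_{t-k}+\zeta_t ,
\]
where $(X_t)$ is strictly stationary and independent of $(e_t)$, the vectors $A_k\in\mathbb R^d$ are non-random, and $\E\|\zeta_t\|_\infty^2\le\eta^2$.
\item With $\mu^2=\max_jN^{-1}\sum_{t=1}^NX_{tj}^2$ and $\alpha=\sigma\sum_k\|A_k\|_\infty$, we have $(\E\mu^2)^{1/2}+\alpha\le M$.
\end{enumerate}
Assumption (b) splits the regressors into an exogenous part, a linear feedback from past innovations, and a remainder that absorbs distant lags. Assumption (c) only fixes the scale of the columns. Correlations between the columns are unrestricted.

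We write $\delta(m)$ for the $\beta$-mixing coefficient of $(X_t)$ across a gap of $m$ observations. It is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t>m}$ and the product of their laws. An $m$-dependent process has $\delta(m)=0$. Unless stated otherwise, the constants $C,c>0$ depend only on the sub-Gaussian norm of $e_t/\sigma$.

\subsection{Forecast error with exogenous predictors}

\begin{theorem}\label{th1}
Assume (a) and (b) with $H_t=X_t$, and suppose that $\SSE<\infty$. For every convex penalty $P$ as in \eqref{Q} and every integer $1\le m\le n/2$,
\[
\MSFE_\sigma\le C\left\{\frac mn\big(\SSE+\sigma^2\df\big)+\sigma^2\delta(m)\right\}.
\]
\end{theorem}

The Appendix contains the proof. Theorem \ref{th1} converts fixed-design theory into forecast bounds, for the lasso, the group lasso, nuclear norm penalties and convex shape constraints alike. For example, consider the constrained lasso with $\|\Theta^\circ\|_1\le K$ and $\|X_t\|_\infty\le M$. Then $\|u\|^2\le\ip ue\le2K\|H'e\|_\infty$, and so
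\begin{equation}\label{slow}
\MSFE_\sigma\le C\min_{1\le m\le n/2}\left\{m\,\sigma KM\sqrt{\frac{\log 2d}{n}}+\sigma^2\delta(m)\right\}.
\end{equation}
Here $|\Delta|\le2KM$, so $\MSFE\le\max(1,4K^2M^2/\sigma^2)\,\MSFE_\sigma$.

\subsection{Forecast error with lagged responses}

With lagged responses, an innovation affects later rows of the design as well as the current response. The next theorem allows for this.

\begin{theorem}\label{th2}
Assume (a)--(c) and $P(\Theta^\circ)<\infty$. Let $R>0$ and $\lambda\ge0$ be such that $P(\Theta^\circ)-P(\Theta)\le n\lambda R$ whenever $\|\Theta-\Theta^\circ\|_1\le R$. For every integer $m\ge\max(\ell,1)$,
\begin{align*}
\MSFE_\sigma\le{}& Cm(\ell+1)^2\left\{R\left(\lambda+\sigma M\sqrt{\frac{\log(dn)}n}\right)+\sigma^2\,\frac{m+\log n}{n}\right\}\\
&+C\sigma^2\delta(m)+C\sigma Rn\eta+\sigma^2\Pr\big(\|\hat\Theta-\Theta^\circ\|_1>R\big).
\end{align*}
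\end{theorem}

The proof is again deferred to the Appendix. The lasso with parameter $\lambda$ meets the condition on $P$ for every $R$. H\"older's inequality turns an $l_1$ error $R$ into a squared forecast error of order $R^2$. Theorem \ref{th2} replaces this by $R\sqrt{\log(dn)/n}$, times factors that are logarithmic in the following models. In particular, $R$ need not tend to zero.

\begin{example}[REGARMA]\label{ex1}
Take the stationary solution of \eqref{regarma}, with i.i.d.\ centred sub-Gaussian $e_t$ and regressors \eqref{H1} or \eqref{H2}. The polynomials $1-\sum\phi_jz^j$ and $1-\sum\theta_iz^i$ are fixed and have no roots in $|z|\le1$. The process $(x_t)$ is stationary and independent of $(e_t)$. Its $\beta$-mixing coefficients are at most $C_0\rho^k$ with $\rho<1$, and $\|x_t\|_\infty\le C_0$ and $|x_t'\beta|\le C_0$.
\end{example}

\begin{example}[Gaussian linear processes]\label{ex2}
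Let $U_t$ be i.i.d.\ centred Gaussian vectors of any dimension, let $e_t$ be a coordinate of $U_t$, and let $H_t=\sum_{k\ge1}\Psi_kU_{t-k}$. Every coordinate of $\Psi_kU_0$ has standard deviation at most $C_0\rho^k$ with $\rho<1$. This covers each equation of a Gaussian vector autoregression whose impulse responses decay in this way. The covariance of $H_t$ may be singular.
\end{example}

\begin{corollary}\label{cor1}
Consider Example \ref{ex1} or \ref{ex2} with $\log d\le n$. Here $C$ may also depend on $\sigma,C_0,\rho,\phi,\theta$ and on $K$ or $C_1$.
\begin{enumerate}[label=(\roman*)]
\item Let $\hat\Theta$ be least squares over a closed convex subset of $\{\|\Theta\|_1\le K\}$ that contains $\Theta^\circ$. Then
\[
\MSFE_\sigma\le C\log^3n\,\sqrt{\frac{\log(dn)}n},
\]
and $\MSFE$ obeys the same bound with one more factor $\log(dn)$.
\item Let $\hat\Theta$ be the lasso with $\lambda\le C_1\sqrt{\log(dn)/n}$. Suppose that, for some $s\ge1$, the bound $\|\hat\Theta-\Theta^\circ\|_1\le C_1s\sqrt{\log(dn)/n}$ holds with probability at least $1-\gamma$. Then
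\[
\MSFE_\sigma\le C\log^3n\;\frac{s\log(dn)}n+\sigma^2\gamma .
\]
\end{enumerate}
\end{corollary}

Part (i) includes the estimator of Theorem 5 in \cite{hv}, with its three separate $l_1$ constraints. Under geometric mixing, the rate proposed there therefore holds for the actual forecast, up to logarithms. It also holds for the feasible estimator based on \eqref{H2}.

The hypothesis of part (ii) is the standard conclusion for $s$-sparse models under a restricted eigenvalue condition \cite{bm,kc,wong}. Wherever that conclusion is available, the forecast no longer needs $s\ll\sqrt n$. Up to logarithms, both rates are the minimax prediction rates for high-dimensional regression with independent observations \cite{rwy}.

\subsection{Sharpness of the dependence on mixing}

One might expect a dependence range $m$ to replace $n$ by an effective sample size $n/m$. This would give $\sqrt{m/n}$ in \eqref{slow}, where we have $m/\sqrt n$. The next theorem shows that $m/\sqrt n$ is correct.

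\begin{theorem}\label{th3}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $m$ be an integer with $1000\log n\le m\le\sqrt n\log n$. Then there is a regression $y_t=x_t'\beta^\circ+e_t$ with $r=2n^3+2$ predictors such that:
\begin{enumerate}[label=(\roman*)]
\item the $e_t$ are i.i.d.\ $N(0,1)$, and $\beta^\circ$ has two non-zero entries with $\|\beta^\circ\|_1=1$;
\item $(x_t)$ is stationary, $m$-dependent and independent of $(e_t)$, with $\|x_t\|_\infty\le1$ and $\delta(k)\le m/(\sqrt n\log n)$ for all $k\ge0$;
\item on an event of probability at least $cm/(\sqrt n\log n)$, we have $\Delta\ge1/4$ for every constrained lasso solution with $K=1$, and for every lasso solution with $1/(3\sqrt n)\le\lambda\le1/32$.
\end{enumerate}
\end{theorem}

The construction is given in the Appendix. It embeds in a stationary process the spike that monotone estimators are known to have at an endpoint \cite{ws}. A related effect appears in \cite{sv}, where symmetric sliding-window algorithms have constant regret against adversarial rewards. Combining Theorem \ref{th3} with \eqref{slow} identifies the exponent under polynomial mixing.

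\begin{corollary}\label{cor2}
Fix $a>0$. Consider all regressions with i.i.d.\ $N(0,1)$ errors, $\|\beta^\circ\|_1\le1$ and $r\le n^4$ stationary predictors that are independent of the errors, bounded by $1$, and satisfy $\delta(k)\le k^{-a}$ for $k\ge1$. For the constrained lasso with $K=1$ and all large $n$,
\[
c\,(n\log^2n)^{-a/(2a+2)}\le\sup\MSFE\le C\,(n/\log n)^{-a/(2a+2)} .
\]
\end{corollary}

\begin{remark}
Take $m=\lfloor\sqrt n\log n\rfloor$ in Theorem \ref{th3}. The constrained lasso has in-sample error $O(\sqrt{\log n/n})$. Its error at an independent copy of $x_t$ exceeds this by at most $4\|n^{-1}\sum_tx_tx_t'-\E x_0x_0'\|_{\max}$. Splitting the sum into $m+1$ i.i.d.\ subsamples shows that this term has mean $O(\sqrt{m\log n/n})=O(n^{-1/4}\log n)$. Both of the usual criteria tend to zero, while $\MSFE\ge c$. So neither criterion certifies a forecast, and stationarity and ergodicity alone give no uniform forecast bound for the lasso. In this example, discarding the $m$ most recent observations restores consistency.
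\end{remark}

\section{Algorithm}\label{sec:alg}

The upper bounds concern the estimators as they are normally computed. For REGARMA one forms the regressors \eqref{H2} and solves a single lasso problem. The quantities $m$, $\ell$ and $R$ appear only in the analysis. Suppose that the penalty is chosen from finitely many fixed candidates, by BIC, cross-validation or any other rule. Then $\MSFE_\sigma$ is at most the sum of the bounds for the candidates. The theorems do not cover adaptive weights estimated from the same data, or the two-step procedure of \cite{hv}, which uses estimated residuals as regressors.

\section{Conclusion}\label{sec:conc}

In the geometrically dependent models of Examples \ref{ex1} and \ref{ex2}, the constrained lasso forecasts the next observation at the rate known for independent data, up to logarithms and without eigenvalue conditions. With slower mixing and polynomially many bounded exogenous predictors, its worst-case error is governed by the balance between $m/\sqrt n$ and $\delta(m)$. This loss is invisible in the in-sample error. Our proofs use a correctly specified mean, independent innovations and linear feedback. We leave open nonlinear feedback and the exact logarithmic factors.

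\section{Appendix (Proof of theorems)}

Dividing $y_t$ and $\Theta$ by $\sigma$ and $P$ by $\sigma^2$, we may assume that $\sigma=1$. We write $b=\Theta-\Theta^\circ$ and regard $P$ as a function of $b$. A subscript $G$ on a norm or an inner product restricts it to the rows in $G$, and $G^c=\{1,\dots,N\}\setminus G$. A vector $\hat b$ minimises $\frac12\|e-Hb\|_G^2+P(b)$ if and only if
\begin{equation}\label{vi}
\ip{H(b-\hat b)}{e-H\hat b}_G\le P(b)-P(\hat b)\qquad\text{for all }b .
\end{equation}
We call $(H_t'\hat b)_{t\in G}$ the \emph{fit on $G$}. It is unique, and permuting the rows permutes it in the same way.

For a fixed unit vector $v$, the variable $Z=\ip ve$ has mean zero, variance one and bounded fourth moment. H\"older's inequality gives $\E Z_+=\frac12\E|Z|\ge\frac12(\E Z^4)^{-1/2}$. Together with the Paley--Zygmund inequality, this gives $c_0\in(0,1)$ such that, for all fixed $v$,
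\begin{equation}\label{anti}
\E\ip ve_+\ge c_0\|v\|,\qquad \Pr(e_t\ge c_0)\ge c_0,\qquad\Pr(e_t\le-c_0)\ge c_0 .
\end{equation}

The first lemma replaces the forecast error by the last in-sample error.

\begin{lemma}\label{last}
Under (a), $\E(\Delta^2\wedge1)\le C\,\E(u_N^2\wedge1)$.
\end{lemma}

\begin{proof}
Apply \eqref{vi} to the minimisers for $n$ and for $N$ rows, each tested at the other, and add the two inequalities. The first $n$ rows contribute a sum of squares, so $(\Delta-u_N)(e_N-u_N)\le0$. Thus $u_N$ lies between $\Delta$ and $e_N$. Now $e_N$ is independent of $\Delta$. Given $\Delta\neq0$, with probability at least $c_0$ it has the sign of $\Delta$ and modulus at least $c_0$. In that case $|u_N|\ge|\Delta|\wedge c_0$.
\end{proof}

The second lemma is the block deletion inequality. We state it for approximate solutions of \eqref{vi}, so that it can absorb the feedback.

\begin{lemma}\label{block}
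Let $G\subset\{1,\dots,N\}$, and let $\mathcal G$ be a $\sigma$-field independent of $(e_t)_{t\in G}$. Suppose that $(e_t)_{t\in G^c}$ and an $N\times d$ matrix $\bar H$ are $\mathcal G$-measurable. Let $b^-$ be a $\mathcal G$-measurable minimiser of $\frac12\|e-\bar Hb\|_{G^c}^2+P(b)$. Let $\hat b$ and $\kappa\ge0$ be random, with $P(\hat b)<\infty$ and
\begin{equation}\label{avi}
\ip{\bar H(b-\hat b)}{e-\bar H\hat b}\le P(b)-P(\hat b)+\kappa\|\bar H(b-\hat b)\|+\kappa^2\qquad\text{for all }b .
\end{equation}
Put $w=\bar H\hat b$ and $w^-=\bar Hb^-$. If $\|w\|_G$ and $\kappa$ are square integrable, then
\[
\E\big(\|w-w^-\|_{G^c}^2\wedge1\big)\le C\,\E\big(\ip we_G+\|w\|_G^2+3\kappa^2\big).
\]
\end{lemma}

\begin{proof}
Let $e^0$ be $e$ with its entries in $G$ set to zero. Let $b^0$ be a $\mathcal G$-measurable minimiser of $\frac12\|e^0-\bar Hb\|^2+P(b)$, and put $w^0=\bar Hb^0$ and $D=\|w^-\|_G$. We compare $\hat b$, $b^0$ and $b^-$ in pairs, each time adding their inequalities \eqref{vi} or \eqref{avi}.

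The pair $(\hat b,b^0)$ gives $\|w-w^0\|^2\le\ip{w-w^0}e_G+\kappa\|w-w^0\|+\kappa^2$. Hence
\begin{equation}\label{p1}
\tfrac12\|w-w^0\|^2\le T:=\ip{w-w^0}e_G+2\kappa^2 .
\end{equation}
In particular $T\ge0$. The pair $(b^0,b^-)$ gives
\begin{equation}\label{p2}
\|w^0-w^-\|_{G^c}^2\le\ip{w^--w^0}{w^0}_G\le D^2/4 .
\end{equation}
With $S=\|w-w^-\|_{G^c}$, the pair $(\hat b,b^-)$ gives
\[
S^2+\ip{w^--w}{e-w}_G\le\kappa(S+D+\|w\|_G)+\kappa^2 .
\]
Expand the inner product, and use $\kappa x-x^2\le\kappa^2/4$ for $x=S$ and for $x=\|w\|_G$. This yields
\begin{equation}\label{p3}
\ip{w^--w^0}e_G\le T+D(\|w\|_G+\kappa).
\end{equation}

Since $\E(\ip{w^0}e_G\mid\mathcal G)=0$, we have
\[
\tau:=\E\big(T+\|w\|_G^2+\kappa^2\mid\mathcal G\big)=\E\big(\ip we_G+\|w\|_G^2+3\kappa^2\mid\mathcal G\big).
\]
The right side of \eqref{p3} is non-negative, and $w^-$, $w^0$ and $D$ are $\mathcal G$-measurable. Taking positive parts and conditional expectations, we get from \eqref{anti} that
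\[
c_0\|w^--w^0\|_G\le \tau+D\sqrt{2\tau}.
\]
By \eqref{p1}, $\|w^0\|_G^2\le(\|w\|_G+\sqrt{2T})^2\le3(\|w\|_G^2+T)$, and so $\|w^0\|_G^2\le3\tau$. Therefore
\[
D\le\sqrt{3\tau}+(\tau+D\sqrt{2\tau})/c_0 .
\]
If $\tau\le c_0^2/8$, the term containing $D$ on the right is at most $D/2$, and $D\le5\sqrt\tau$ follows. So $D^2\wedge1\le C\tau$ in all cases. Finally, \eqref{p1} and \eqref{p2} give $S^2\wedge1\le4T+(D^2\wedge1)$, whose mean is at most $C\,\E\tau$.
\end{proof}

The third lemma exchanges the two segments on either side of a deleted block, as in \cite{bp}.

\begin{lemma}\label{swap}
Assume (a) and (b) with $\zeta_t=0$, and let $\max(\ell,1)\le m\le n/2$. For $1\le i\le n-m$, let $G_i=\{i+1,\dots,i+m\}$, and let $u^{(i)}$ be a random vector with the same law as the fit on $G_i^c$. Put $s_i=\E(\|u-u^{(i)}\|^2_{G_i^c}\wedge1)$. Then
\[
\E(u_N^2\wedge1)\le\frac{12}n\sum_is_i+\frac8n\,\E\|u\|^2+4\delta(m).
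\]
\end{lemma}

\begin{proof}
The rows $(H_t,e_t)$ are stationary. Those in $G_i^c$ form two segments, of lengths $i$ and $j=N-m-i$. Since $m\ge\ell$, the segments involve disjoint sets of innovations. Their joint law is therefore within total variation distance $\delta(m)$ of the law of two independent segments. The same holds for $G_j^c$, whose segments have lengths $j$ and $i$.

Both $u^{(i)}_N$ and $u^{(j)}_j$ are distributed as the fit at the last row of the segment of length $j$. The fit ignores the order of the segments, so these two laws are within $2\delta(m)$ of each other. Using $(x+y)^2\wedge1\le2(x^2\wedge1)+2(y^2\wedge1)$ twice, we obtain
\[
\E(u_N^2\wedge1)\le2s_i+4\delta(m)+2\E\big((u_j^{(j)})^2\wedge1\big)\le2s_i+4\delta(m)+4s_j+4\E u_j^2 .
\]
The map $i\mapsto j$ permutes $\{1,\dots,n-m\}$. Average over $i$ and use $n-m\ge n/2$.
\end{proof}

The blocks $G_i$ fall into $m$ classes according to $i$ modulo $m$. Each class is part of a partition of $\{1,\dots,N\}$ into intervals of length at most $m$. To bound $\sum_is_i$, it is thus enough to bound the corresponding sum over such a partition and multiply by $m$.

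\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
Apply Lemma \ref{block} with $\bar H=H$, $\hat b=\hat\Theta_+-\Theta^\circ$ and $\kappa=0$, and with $\mathcal G$ generated by $(X_t)$ and $(e_t)_{t\notin G}$. Then $w=u$, and $w^-$ restricted to $G^c$ is the fit on $G^c$. Over a partition, the bounds add up to $C(\SSE+\df)$. Hence $\sum_is_i\le Cm(\SSE+\df)$. Also $\df\ge0$, by \eqref{p1} with $G=\{1,\dots,N\}$. Lemmas \ref{last} and \ref{swap} now give the result.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
Let $\varepsilon$ be the expression in braces in the theorem. The bound is trivial if $m\varepsilon>1$. So we may assume that $\varepsilon\le1$ and $\ell\le m\le\sqrt n\le n/2$.

\emph{Step 1: localisation.} Redefine $P$ to be $\infty$ outside $\{\|b\|_1\le R\}$. When $\|\hat\Theta-\Theta^\circ\|_1\le R$, the original estimator also minimises the new criterion. Otherwise replace it by a minimiser of the new criterion. This accounts for the last term of the bound. From now on, $u=H\hat b$ is the fit on all $N$ rows for the new penalty. Comparing the criterion at $\hat b$ with its value at $0$, and using \eqref{vi} at $b=0$, we have for any design
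\begin{equation}\label{basic}
\|e-u\|^2\le\|e\|^2+2n\lambda R\le\|e\|^2+2N,\qquad \|u\|^2\le\ip ue+n\lambda R .
\end{equation}
By Lemma \ref{last}, it suffices to bound $\E(u_N^2\wedge1)$.

\emph{Step 2: the remainder.} Let $Z$ have rows $\zeta_t'$, and let $\tilde u=(H-Z)\tilde b$ be the fit for the design $H-Z$ and the same $e$. Adding the two inequalities \eqref{vi} gives
\[
\|u-\tilde u\|^2\le\ip{Z\hat b}{e-\tilde u}-\ip{Z\tilde b}{e-u}
\le2R\Big(\sum_t\|\zeta_t\|_\infty^2\Big)^{1/2}\big(\|e\|^2+2N\big)^{1/2}.
\]
The mean of the right side is at most $2\sqrt3RN\eta$. At the cost of the term $CRn\eta$, we may therefore assume that $\zeta_t=0$.

\emph{Step 3: decoupling a block.} Let $(e_t^*)$ be a copy of $(e_t)$ that is independent of everything else, and put $f_t=e_t-e_t^*$. For an interval $G\subset\{1,\dots,N\}$ of length at most $m$, define the rows of a matrix $W$ by
\[
W_t=\sum_{k=1}^\ell A_kf_{t-k}\mathbf 1\{t-k\in G\},\qquad\text{and put }\bar H=H-W .
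\]
So $\bar H$ is the design obtained on replacing the innovations in $G$ by their copies. It is measurable with respect to the $\sigma$-field $\mathcal G$ generated by $(X_t)$, $(e_t^*)$ and $(e_t)_{t\notin G}$. The rows $(\bar H_t,e_t)_{t\in G^c}$ have the same joint law as $(H_t,e_t)_{t\in G^c}$. Hence, for $G=G_i$, the vector $w^-$ of Lemma \ref{block} restricted to $G^c$ can serve as $u^{(i)}$ in Lemma \ref{swap}.

With $A_0=0$, define
\begin{gather*}
\nu=2+\frac1N\sum_{t=1-\ell}^N(e_t^2+f_t^2),\qquad B=\max_I\sum_{t\in I}(e_t^2+f_t^2),\\
\xi=\max_{0\le k\le\ell}\Big\|\frac1N\sum_{t=1}^Ne_{t-k}H_t-A_k\Big\|_\infty+\frac{\alpha B}N,\qquad z=R(\xi+\lambda).
\end{gather*}
Here $I$ runs over the intervals of length at most $m$ in $[1-\ell,N]$. None of these variables depends on $G$. By \eqref{basic},
\begin{equation}\label{ins}
\|e-u\|^2\le N\nu,\qquad\ip ue\le Nz,\qquad\|u\|^2\le Nz .
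\end{equation}

The Cauchy--Schwarz inequality gives $\|\sum_te_{t-k}W_t\|_\infty\le\alpha B$. So $A_k'v$ is within $\xi\|v\|_1$ of both $N^{-1}\sum_te_{t-k}H_t'v$ and $N^{-1}\sum_te_{t-k}\bar H_t'v$. It follows that, for all $v$ and all $1\le k\le\ell$,
\begin{equation}\label{key}
|A_k'v|\le\sqrt{\nu/N}\,\min\big(\|Hv\|,\|\bar Hv\|\big)+\xi\|v\|_1 .
\end{equation}
This inequality takes the place of an eigenvalue condition. It says that a direction which barely changes the fit carries little feedback.

Let $\|b\|_1\le R$ and $v=b-\hat b$. Then
\[
\ip{\bar Hv}{e-\bar H\hat b}=\ip{Hv}{e-u}-\ip{Wv}{e-u}+\ip{\bar Hv}{W\hat b}.
\]
The first term on the right is at most $P(b)-P(\hat b)$ by \eqref{vi}. By \eqref{key}, the second is at most $\Gamma_G(\sqrt{\nu/N}\|\bar Hv\|+2z)$ in modulus, where
\[
\Gamma_G=\sum_{k=1}^\ell\|f\|_G\,\|e-u\|_{(G+k)\cap[1,N]} .
\]
Thus \eqref{avi} holds with
\[
\kappa_G=\|W\hat b\|+\Gamma_G\sqrt{\nu/N}+\sqrt{2z\Gamma_G}.
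\]
All moments needed below are finite by Step 5. Since $w=u-W\hat b$ and $\|W\hat b\|\le\kappa_G$, Lemma \ref{block} gives
\begin{equation}\label{sG}
s_G:=\E\big(\|u-w^-\|_{G^c}^2\wedge1\big)\le C\,\E\big(\ip ue_G-\ip{W\hat b}e_G+2\|u\|_G^2+7\kappa_G^2\big).
\end{equation}

\emph{Step 4: summing over a partition.} Let $G$ run over a partition of $\{1,\dots,N\}$ into intervals of length at most $m$. By the Cauchy--Schwarz inequality and \eqref{ins},
\[
\sum_G\Gamma_G\le\ell N\nu,\qquad\sum_G\Gamma_G^2\le\ell^2BN\nu .
\]
By \eqref{ins} and \eqref{key}, $|A_k'\hat b|\le\sqrt{\nu z}+z$, and so $\|W\hat b\|\le\ell(\sqrt{\nu z}+z)\|f\|_G$. Together these give
\[
\sum_G\kappa_G^2\le C\ell^2N\nu^2(z+z^2+B/N).
\]
Because $\hat b$ does not depend on $G$,
\[
\sum_G\ip{W\hat b}e_G=\sum_{k=1}^\ell(A_k'\hat b)\sum_G\ \sum_{t:\ t,\,t+k\in G}f_te_{t+k}.
\]
For each $k$, the inner double sum has at most $N$ uncorrelated centred terms of variance $2$. So the modulus of the whole expression has mean at most $R\alpha\sqrt{2N}\le CN\varepsilon$. Inserting these bounds and \eqref{ins} into \eqref{sG}, we get
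\[
\sum_Gs_G+\E\|u\|^2\le CN\varepsilon+C(\ell+1)^2N\,\E\big[\nu^2(z+z^2+B/N)\big].
\]

\emph{Step 5: moments.} The variables $\nu$ and $B$ are independent of $(X_t)$. We have $\E\nu^4\le C$. Bernstein's inequality and a union bound give $(\E B^4)^{1/4}\le C(m+\log n)$. Next,
\[
\frac1N\sum_te_{t-k}H_t-A_k=\frac1N\sum_te_{t-k}X_t+\sum_{i=1}^\ell A_i\Big(\frac1N\sum_te_{t-k}e_{t-i}-\mathbf 1\{i=k\}\Big).
\]
Given $(X_t)$, each coordinate of the first term on the right is sub-Gaussian with scale $C\mu/\sqrt N$. Each bracket in the second term is $N^{-1}$ times at most two sums of independent centred sub-exponential variables. Union bounds over the coordinates and lags, together with $m\le\sqrt n$, give
\[
\E\big(\xi^4\mid (X_t)\big)^{1/4}\le C(\mu+\alpha)\sqrt{\log(dn)/n}.
\]
Apply the Cauchy--Schwarz inequality conditionally on $(X_t)$, and then use (c). This shows that $\E[\nu^2(z+z^2+B/N)]\le C(\varepsilon+\varepsilon^2)\le C\varepsilon$.

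Therefore $\sum_is_i+\E\|u\|^2\le Cm(\ell+1)^2N\varepsilon$, and Lemma \ref{swap} gives the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor1}}]
Take $\ell=\lceil C'\log n\rceil$ with $C'$ large, and $m=2\ell$. We check that $M\le C$, $\eta\le Cn^{-2}$ and $\delta(m)\le C/n$.

In Example \ref{ex1}, $y_t=\sum_{k\ge0}\psi_kx_{t-k}'\beta+\sum_{k\ge0}\chi_ke_{t-k}$ with geometrically decaying coefficients, and $\epsilon_t$ has a similar expansion in $(e_t)$. Insert these expansions into $H_t$, and put all terms with lag greater than $\ell$ into $\zeta_t$. Then $\alpha\le C$ and $\eta\le Cn^{-2}$. Moreover $X_t$ is a bounded function of $x_t,\dots,x_{t-\ell}$, so $\mu\le C$ and $\delta(m)\le C_0\rho^\ell$.

In Example \ref{ex2}, write $U_t=ge_t+U_t^\perp$, with $g$ a fixed vector and $U_t^\perp$ independent of $e_t$. Take $A_k=\Psi_kg$, $X_t=\sum_{k\le\ell}\Psi_kU^\perp_{t-k}$ and $\zeta_t=\sum_{k>\ell}\Psi_kU_{t-k}$. Then $\alpha\le C$, $\delta(m)=0$ and $\eta\le C\rho^\ell\sqrt{\log2d}$. Each column $(X_{tj})_{t\le N}$ is Gaussian, with a covariance matrix of operator norm at most $C$. Gaussian concentration gives $\E\mu^2\le C(1+\log(2d)/n)\le C$.

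For (i), apply Theorem \ref{th2} with $R=2K$ and $\lambda=0$. For (ii), apply it with $R=C_1s\sqrt{\log(dn)/n}$. To remove the truncation in (i), note that $|\Delta|\le2K\|H_N\|_\infty$ and that the coordinates of $H_N$ are uniformly sub-Gaussian. With $\tau^2=C''\log(dn)$ and $C''$ large, $\E\Delta^2\mathbf 1\{|\Delta|>\tau\}\le C/n$. Hence $\MSFE\le\tau^2\,\E(\Delta^2\wedge1)+C/n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th3}}]
Put
\[
h=\lfloor m/2\rfloor,\qquad p_0=\frac1{6000\sqrt n\log n},\qquad\Xi=\sqrt{6h\log n},\qquad\omega=\frac{9\Xi}h .
\]
Then $\omega^2=486\log n/h\le1$ and $\Xi=o(\sqrt n)$.

\emph{Step 1: the design.} Give each time $t\in\mathbb Z$ the following marks, all mutually independent and independent of $(e_t)$: a \emph{start}, present with probability $p_0$; a uniform \emph{label} in $\{1,\dots,n^3\}$; a uniform \emph{type} in $\{1,2,3\}$; and $n^3$ uniform signs. Call a time $s$ \emph{live} if there is a start in $(s-h,s]$. A live time $s$ \emph{covers} the times $s,\dots,s+h-1$.

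The columns are a column $0$, \emph{decoys} $1,\dots,n^3$, a column $*$, and $n^3$ sign columns. The non-zero entries of row $t$ depend on its type.
\begin{itemize}
\item Type 1: column $0$ and all decoys equal $1$.
\item Type 2: decoy $j$ equals $1$ if $t$ is covered by a live time with label $j$. Column $*$ equals $-\omega$ if $t$ is covered by some live time.
\item Type 3: the sign columns equal the signs of $t$.
\end{itemize}
Let $\beta_0^\circ=\beta_*^\circ=1/2$, and let the other coefficients be zero. So the mean response is $1/2$ on rows of type 1, $-\omega/2$ on covered rows of type 2, and $0$ elsewhere.

The vector $x_t$ is a fixed function of the marks in $[t-2h+2,t]$. Hence $(x_t)$ is stationary and $m$-dependent. Unless there is a start in $[3-2h,0]$, the future $(x_t)_{t\ge1}$ agrees with the version computed by ignoring all starts at times $t\le0$. That version is independent of the past. Thus $\delta(k)\le4hp_0\le m/(\sqrt n\log n)$ for all $k$.

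\emph{Step 2: the event.} Consider rows $1,\dots,n$. Let $n_1$ count those of type 1, and let $n_2$ count the covered ones of type 2. Let $V$ be the matrix of signs in the rows of type 3. By Chernoff, Hoeffding and Gaussian tail bounds, the following hold together with probability $1-O(1/n)$.
\begin{itemize}
\item The labels are distinct, and there are at most $2p_0n$ starts.
\item We have $n_1\ge n/4$, and the mean $\bar e$ of the errors of type 1 satisfies $|\bar e|\le1/8$.
\item Every interval of length $h$ has at least $h/4$ rows of type 2. In every interval of length at most $h$, the errors of type 2 have a sum of modulus at most $\Xi$.
\item The errors in the $n_2$ covered rows of type 2 have a sum of modulus at most $\sqrt{2n_2\log n}$.
\item We have $\|\sum_{t\le n}x_te_t\|_\infty\le C\sqrt{n\log n}$, the errors of type 3 have sum of squares at least $0.3n$, and $VV'\succeq n^3I/2$.
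\end{itemize}
The last property holds because the off-diagonal entries of $VV'/n^3$ are $O(n^{-3/2}\sqrt{\log n})$ and there are at most $n$ in each row.

We require also that there is no start in $[3-2h,0]$, that $n$ is live, that $n$ and $n+1$ have type 2, and that $e_n\ge2$. These requirements are independent of each other and have joint probability at least $chp_0$. Since $hp_0\ge c/\sqrt n$, all the conditions hold together with probability at least $cm/(\sqrt n\log n)$ for large $n$. We work on this event. On it, $n_2\le4hp_0n$, and so $\omega^2n_2\le\sqrt n/3$.

\emph{Step 3: the lasso.} Let $\Lambda=n\lambda\in[\sqrt n/3,n/32]$. The sign columns and the rows of type 3 form a separate problem, which does not affect the forecast. Call a decoy \emph{recent} if it is the label of a live time in $[n+2-h,n]$. Every recent decoy equals $1$ at time $n+1$.

First minimise the lasso criterion over non-negative coefficients for column $0$ and the recent decoys, with the other coefficients set to zero. Let $S$ be the sum of the resulting coefficients, and let $\varrho_t$ be the residuals. The fitted values are $S$ on rows of type 1, and some $g_t\in[0,S]$ on rows of type 2. For $0\le j\le n^3$, column $j$ has inner product $F+D_j$ with the residuals, where
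\[
F=n_1\big(\tfrac12+\bar e-S\big),\qquad D_j=\sum_{t\le n,\ \text{type }2}x_{tj}\varrho_t,\qquad D_0=0 .
\]
Optimality gives $F+D_j\le\Lambda$ for $j=0$ and for recent $j$, with equality when the coefficient is positive. We show that this point solves the unrestricted problem.

From $F\le\Lambda$ we get $S\ge1/4$, so some coefficient is positive. Each $D_j$ is a sum over the rows of type 2 in one interval of length at most $h$, and $\varrho_t\le e_t$ on these rows. Hence $D_j\le\Xi$. It follows that $F\ge\Lambda-\Xi>0$, and so $S\le5/8$.

If $g\ne0$, consider the earliest recent decoy with a positive coefficient. It equals $1$ wherever $g_t>0$, and it has $D_j=\Lambda-F\ge0$. Thus $\sum_tg_t\le\Xi$. Consequently, for every $j$,
\[
D_j\ge-\omega h/2-2\Xi\ge-7\Xi,\qquad F+D_j\ge\Lambda-8\Xi>0 .
\]

The decoy given by the label of $n$ has $D_j=\varrho_n\ge2-\frac12-\frac58>0$. Therefore $F<\Lambda$. Now take a decoy that is not recent. Either it vanishes on the rows of type 2, so that $D_j=0$, or its whole interval of length $h$ lies in the sample, so that $D_j\le-\omega h/8+\Xi<0$. Thus $0<F+D_j<\Lambda$ for column $0$ and for all decoys that are not recent. Finally, the inner product of column $*$ with the residuals has modulus at most
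\[
\omega\big(\omega n_2/2+\sqrt{2n_2\log n}+\Xi\big)\le\sqrt n/6+o(\sqrt n)<\Lambda .
\]

So the unrestricted optimality conditions hold, with strict inequality for all the columns considered except possibly the recent decoys. All lasso solutions have the same residuals. Apart from the sign columns, every solution is therefore supported on the recent decoys, and its coefficients there add up to $S$. Its forecast is $S\ge1/4$, while $x_{n+1}'\beta^\circ\le0$. Hence $\Delta\ge1/4$.

\emph{Step 4: the constrained lasso.} A constrained solution with residuals $\varrho_t$ is a lasso solution for $\Lambda=\|\sum_{t\le n}x_t\varrho_t\|_\infty$. Its vector $v$ of in-sample errors satisfies $\|v\|^2\le2\|\sum_{t\le n}x_te_t\|_\infty\le C\sqrt{n\log n}$, by \eqref{vi}. Hence $\Lambda\le C\sqrt{n\log n}+\sqrt n\|v\|\le n/32$ for large $n$. Let $\varrho_{(3)}$ be the vector of residuals of type 3. Then
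\[
\Lambda^2\ge n^{-3}\|V'\varrho_{(3)}\|^2\ge\tfrac12\big(\sqrt{0.3n}-\|v\|\big)^2\ge n/9 .
\]
So Step 3 applies.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor2}}]
For the upper bound, use \eqref{slow} with $m=\lceil(n/\log n)^{1/(2a+2)}\rceil$, together with $\MSFE\le4\,\MSFE_\sigma$. For the lower bound, use Theorem \ref{th3} with $m=\lfloor(\sqrt n\log n)^{1/(a+1)}\rfloor$. That design has $\delta(k)=0$ for $k\ge m$, and $\delta(k)\le m/(\sqrt n\log n)\le m^{-a}\le k^{-a}$ for $1\le k<m$. So it belongs to the class, and its $\MSFE$ is at least $cm/(\sqrt n\log n)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{asw} R. Adamek, S. Smeekes and I. Wilms. Lasso inference for high-dimensional time series. \emph{Journal of Econometrics} 235, 2023.
\bibitem{bp} R. F. Barber and A. Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? Preprint, 2025.
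\bibitem{bm} S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Annals of Statistics} 43, 2015.
\bibitem{be} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research} 2, 2002.
\bibitem{bg} C. Brownlees and G. S. Gudmundsson. Performance of empirical risk minimization for linear regression with dependent data. arXiv:2104.12127.
\bibitem{chat} S. Chatterjee. Assumptionless consistency of the lasso. arXiv:1303.5817.
\bibitem{durbin} J. Durbin. Estimation of parameters in time-series regression models. \emph{Journal of the Royal Statistical Society B} 22, 1960.
\bibitem{efron} B. Efron. The estimation of prediction error: covariance penalties and cross-validation. \emph{Journal of the American Statistical Association} 99, 2004.
\bibitem{gr} E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli} 10, 2004.
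\bibitem{hv} H. Haselimashhadi and V. Vinciotti. Penalised inference for autoregressive moving average models with time-dependent predictors. arXiv:1412.5870.
\bibitem{iw} C.-K. Ing and C.-Z. Wei. On same-realization prediction in an infinite-order autoregressive process. \emph{Journal of Multivariate Analysis} 85, 2003.
\bibitem{kc} A. B. Kock and L. Callot. Oracle inequalities for high dimensional vector autoregressions. \emph{Journal of Econometrics} 186, 2015.
\bibitem{kpr} G. Kur, E. Putterman and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.
\bibitem{mr} M. Mohri and A. Rostamizadeh. Stability bounds for stationary $\varphi$-mixing and $\beta$-mixing processes. \emph{Journal of Machine Learning Research} 11, 2010.
\bibitem{rwy} G. Raskutti, M. J. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Transactions on Information Theory} 57, 2011.
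\bibitem{sv} J. Schneider and K. Vodrahalli. Online learning with bounded recall. arXiv:2205.14519.
\bibitem{tib} R. Tibshirani. Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society B} 58, 1996.
\bibitem{wlt} H. Wang, G. Li and C.-L. Tsai. Regression coefficient and autoregressive order shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society B} 69, 2007.
\bibitem{wong} K. C. Wong, Z. Li and A. Tewari. Lasso guarantees for $\beta$-mixing heavy-tailed time series. \emph{Annals of Statistics} 48, 2020.
\bibitem{ws} M. Woodroofe and J. Sun. A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. \emph{Statistica Sinica} 3, 1993.
\bibitem{xcm} H. Xu, C. Caramanis and S. Mannor. Sparse algorithms are not stable: a no-free-lunch theorem. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 34, 2012.
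\bibitem{yu} B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability} 22, 1994.
\end{thebibliography}

\end{document}
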